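# A Two-Cut Proof of the Optimality of Routing in Uplink-Constrained Peer-to-Peer Conferencing

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper considers multi-source multicast in a fully connected peer-to-peer (P2P) network in which uplinks are the only bottlenecks, every participant requests every other participant's stream, and helper nodes may relay. Chen, Ponec, Sengupta, Li and Chou showed that, in this setting, routing on a linear number of trees per source achieves the whole rate region of inter-session network coding. We give a shorter, self-contained proof of their theorem. The outer bound is a weighted average of two cut-set bounds per participant. It is attained by one explicit formula, under which all sources divide their streams among the relays in the same proportions. The proof needs no extremal choice of a code, no modification of a code, and no earlier tree-packing theorem.**

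## I. Introduction

In a P2P video conference, each participant must deliver its stream to all the others through a limited uplink. Participants with spare bandwidth can relay for the rest. So can helpers, which neither produce nor watch a stream. The set of stream rates that these nodes can support together determines the quality that the conference can offer.

The nodes may use routing, in which packets are only copied and forwarded. They may also use network coding, in which packets are combined, possibly nonlinearly and across streams. Coding is more powerful in general networks, but routing is easier to deploy.

Chen *et al.* [1, Theorem 1] proved that *routing loses nothing when the overlay is fully connected, only uplinks are constrained, and all sessions have the same participants.* Their utility maximization framework rests on this theorem. The purpose of the present paper is to prove it more simply.

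### A. Related Work

For a single source with helpers, Li, Chou and Zhang [2] introduced the Mutualcast trees and determined their throughput. Chiu *et al.* [3] and Kumar *et al.* [4] treated a single source without helpers. The trees used below, and the idea of dividing a stream according to the relays' bandwidths, come from this line of work.

Multiple sources were studied in [5], [6] and [1]. The outer bound in [1, Appendix A] selects a scheme of minimum total traffic. It then rebuilds the helpers' transmissions to show, by contradiction, that their output in such a scheme is at most a fixed multiple of their input. Achievability rests on the multi-source extension [5] of the Mutualcast theorem. Sengupta *et al.* [6] also cover several disjoint conferences, which are outside the scope of [1, Theorem 1] and of this paper.

Cut-set bounds are standard [7], [8]. The closest use of them known to us is by Karagöz *et al.* [9], who study layered streaming from one source. They merge the peers that do not request a layer into a supernode and sum a mutual-information identity over the receivers. Our second cut is a multi-source, counting form of that step. The observation behind it, that a receiver who sees the helpers' inputs can reproduce their outputs, also appears in the rebuilding argument of [1].

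### B. Contributions

The theorem is due to [1], [6]. This paper contributes a proof in two short steps.

- **An Outer Bound from Two Cuts:** For each participant, we cut around that participant alone, and around that participant together with all helpers. Averaging gives the sum-rate bound directly, for every code.
- **Tree Rates in Closed Form:** We treat direct delivery as relaying by the source itself. The three kinds of Mutualcast tree then obey one cost rule, and one formula routes all sources at once.

Section II gives the model and the theorem. Section III compares the proof with the earlier one, and Section IV concludes. The complete proof is in the Appendix.

## II. Problem Formulation

Let $V$ be a finite set of nodes, each able to send directly to any other. The only capacity constraint is that node $v$ uploads at total rate at most $C_o(v)\ge 0$. Let $R\subseteq V$ be the set of participants, $S\subseteq R$ the set of sources, and $H=V\setminus R$ the set of helpers, which may be empty. Source $s$ multicasts at rate $z_s$ to $R_s=R\setminus\{s\}$. Thus every stream has

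$$N=|R|-1\ge 1$$

receivers. We set $z_v=0$ for $v\notin S$, and write $Z=\sum_{s\in S}z_s$ and $C_o(A)=\sum_{v\in A}C_o(v)$.

### A. Network Coding and Routing

In a *code* of block length $n$ and rate vector $z$, each source $s$ holds a message of $nz_s$ bits. The messages are independent and uniform. The nodes carry out a finite sequence of transmissions, whose senders, recipients and lengths are specified by the code. The content of a transmission is an arbitrary function of the sender's own message, if any, and of what the sender has received so far. This allows nonlinear coding, coding across sessions, and any amount of interaction, including among helpers.

For $A,B\subseteq V$, let $f(A,B)$ be the number of bits sent from nodes of $A$ to nodes of $B$, divided by $n$. We omit braces around single nodes. The numbers $f(u,v)$ are the edge rates of [1], and they must satisfy

$$f(v,v)=0,\qquad f(v,V)\le C_o(v),\qquad \forall v\in V.$$

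A code is *valid* if each participant, using its own message and what it has received, recovers the full list of messages with probability greater than $1/2$. The *coding region* is the closure of the set of rate vectors of valid codes. This weak requirement only strengthens the outer bound. Since routing makes no errors, the theorem also holds if zero or vanishing error is required.

For routing, each source $s$ has one tree $(s,v)$ for every $v\in V$. On this tree, $s$ passes its data to the *relay* $v$, which copies it to every node of $R\setminus\{s,v\}$. If $v=s$, the first step needs no transmission. These are exactly the $1+|R_s|+|H|$ Mutualcast trees of [2]: one of depth one, and the others of depth two.

A *routing* of $z$ assigns rates $x_{s,v}\ge0$ to these trees so that $\sum_v x_{s,v}=z_s$ and no uplink is overloaded. Sending $\lfloor nx_{s,v}\rfloor$ bits along each tree gives error-free codes whose rates tend to $z$. Hence every vector that has a routing lies in the coding region.

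### B. The Rate Region of the P2P Topology

*Theorem 1 (Chen et al. [1]):* Consider a fully connected network in which only uplinks are constrained and $R_s\cup\{s\}=R$ for all $s\in S$, with $N=|R|-1\ge1$. The coding region is the set of all $z\ge0$ satisfying

$$z_s\le C_o(s)\quad\forall s\in S,\qquad\quad NZ\le C_o(V)-\frac1N\,C_o(H). \tag{1}$$

Every such $z$ has a routing on the $1+|R_s|+|H|$ Mutualcast trees of each source $s$.

*Proof:* See the Appendix. ∎

The statement in [1] displays $|R|$ where (1) has $N$. This is a misprint, and the proof in [1] arrives at (1). For instance, with two participants, no helpers and uplinks $1$ and $0$, the first node can send at rate $1$, whereas the misprinted formula would allow only $1/2$.

## III. Comparison with the Earlier Proof

The difficulty in the outer bound is the term $C_o(H)/N$, which accounts for the bandwidth spent on supplying the helpers. Under routing on the trees above, a helper sends $N$ bits for each bit it receives. In an arbitrary code it may send many more. The proof in [1] deals with this by passing to a minimal scheme and showing that any excess could be removed.

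The cut around a participant together with all helpers makes that step unnecessary. No helper transmission enters this set, so the resulting bound does not involve what the helpers send. It therefore holds for wasteful codes as well as minimal ones.

For achievability, each source first reserves enough bandwidth to send its stream once. The remaining cost of a tree falls on its relay and does not depend on the source. All streams can thus be treated as a single load $Z$, to be shared among the relays.

Table I summarizes the differences. The comparison is with the journal proof [1]; the full text of its authors' earlier conference paper [6] was not available to us.

**TABLE I. Ingredients of the two proofs**

| Step | Proof in [1] | This paper |
|---|---|---|
| Scheme analyzed | one of minimum total traffic | any valid code |
| Helper term | rebuild the scheme, check decodability, reach a contradiction | one more use of the cut-set bound |
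| Achievability | Mutualcast theorem and its multi-source extension | formula (5), checked directly |

## IV. Conclusion and Future Work

For one conference on a fully connected, uplink-constrained overlay, the optimality of routing follows from two cuts per participant and a proportional division of the streams. The argument uses the assumption that all sessions have the same participants. A natural next question is whether comparably short arguments determine the rate region when the participant sets overlap only partly.

## Appendix

### Proof of Theorem 1

We begin with the usual cut-set bound, proved here for completeness.

*Lemma 1:* For every valid code and every set $T\subseteq V$ that contains a participant,

$$\sum_{s\in S\setminus T}z_s\le f(V\setminus T,\,T).$$

*Proof:* Suppose that $k$ message bits originate outside $T$, and that $b$ bits are sent into $T$ from outside. Fix the messages originating in $T$. By induction on the sequence of transmissions, everything received by nodes of $T$ is a function of the $b$ incoming bits. A participant in $T$ therefore decodes correctly for at most $2^b$ of the $2^k$ equally likely values of the outside messages. This holds however the messages in $T$ were fixed, so validity requires $2^{b-k}>1/2$. Since $b$ and $k$ are integers, $k\le b$. ∎

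**Outer bound.** Take any valid code. Lemma 1 with $T=V\setminus\{s\}$ gives $z_s\le C_o(s)$. For each $r\in R$, Lemma 1 with $T=\{r\}$ and with $T=\{r\}\cup H$ gives, respectively,

$$Z-z_r\le f(R,r)+f(H,r),\qquad\quad Z-z_r\le f(R,r)+f(R\setminus\{r\},H).$$

Sum each inequality over the $N+1$ participants. The left sides add up to $NZ$. In the second sum, a link from $u\in R$ to a helper is counted once for each $r\ne u$, that is, $N$ times. Hence

$$NZ\le f(R,R)+f(H,R), \tag{2}$$

$$NZ\le f(R,R)+Nf(R,H). \tag{3}$$

Averaging (2) and (3) with weights $1-\frac1N$ and $\frac1N$ gives

$$NZ\le f(R,R)+f(R,H)+\Big(1-\frac1N\Big)f(H,R)\le C_o(R)+\Big(1-\frac1N\Big)C_o(H). \tag{4}$$

This is the second condition in (1). Since (1) defines a closed set, it holds throughout the coding region.

**Achievability.** Let $z\ge0$ satisfy (1). If $N=1$ or $Z=0$, direct delivery on the trees $(s,s)$ suffices. So assume $N\ge2$ and $Z>0$.

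Put $d_v=N-1$ for $v\in R$ and $d_v=N$ for $v\in H$. A unit of rate on tree $(s,v)$ costs $1$ unit of uplink at $s$, plus $d_v$ units at $v$. This includes the case $v=s$, where the source sends $1+(N-1)=N$ copies. Define

$$w_v=\frac{C_o(v)-z_v}{d_v},\qquad W=\sum_{v\in V}w_v=\frac{C_o(R)-Z}{N-1}+\frac{C_o(H)}{N}.$$

The first condition in (1) gives $w_v\ge0$. The second gives

$$(N-1)W=C_o(V)-\frac1N\,C_o(H)-Z\ge(N-1)Z,$$

so $W\ge Z>0$. Assign the tree rates

$$x_{s,v}=z_s\,\frac{w_v}{W}. \tag{5}$$

Then $\sum_v x_{s,v}=z_s$ for every source $s$, and every node $v$ uploads at rate

$$z_v+d_v\sum_{s\in S}x_{s,v}=z_v+\frac ZW\big(C_o(v)-z_v\big)\le C_o(v).$$

Thus (5) is a routing of $z$. ∎

*Remark:* The outer bound does not depend on codes being deterministic or binary. For randomized codes, fix the random choices in Lemma 1 along with the messages in $T$. For other finite alphabets, let $k$ and $b$ be the base-2 logarithms of the numbers of possible values. The same count gives $k<b+1$, and the resulting extra term $1/n$ in Lemma 1 vanishes as the block length grows.
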